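\documentclass[oneside,reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\epsilon}

\begin{document}
\begin{center}
{\LARGE\bf Wealth Ceilings in Investment and\\[1mm] Consumption without Commitment}

\vspace{6mm}
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{4mm}

\noindent{\bf Abstract.}
We study the infinite horizon Merton problem for an agent who cannot commit, and who discounts by an extra factor $\beta<1$ whatever lies beyond a short present. Her equilibria are usually approximated by the instantaneous gratification equation of Harris and Laibson. We show that this approximation can fail when the agent chooses her exposure to risk, we determine exactly when, and we find the free boundary problem which replaces it. It fails if and only if Merton's own stock holding, as a function of wealth, somewhere has slope larger than $\mu/((1-\beta)\sigma^2)$. In that case every limit of equilibria has a wealth ceiling. There the stock holding falls to zero, consumption jumps, and the value is not a viscosity solution of the equation. With a present of length $\eps$, crossing the ceiling from below takes a time exponential in $1/\eps$. The limit is unique if the interest rate does not exceed the long-run discount rate. The results concern smooth stationary policies with positive stock holdings. They hold for utilities with bounded relative risk aversion and prudence which satisfy Merton's finiteness condition, a prudence bound near zero consumption and a non-oscillation condition.

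\section{Introduction}

An agent who does not discount exponentially will want to revise tomorrow the plan she makes today. If she knows this and cannot bind her successors, her behavior is an equilibrium of a game between her successive selves (Strotz \cite{Str}). The case most used in economics is present bias (Laibson \cite{Lai}): whatever lies beyond a short period, the present, is discounted by an extra factor $\beta<1$. Since the present is short, it is natural to let its length go to zero. Formally, the game then collapses to a single Bellman equation.

This paper asks whether that simplification is legitimate for an investor, and what present bias does to her portfolio. With constant relative risk aversion (CRRA) and linear policies it does nothing: she holds Merton's proportion in the stock. We shall see that for other utilities it can drive her out of the stock market at certain levels of wealth, and keep her from rising above them.

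\medskip
{\bf Existing Research}

Ekeland and Pirvu \cite{EP}, following Ekeland and Lazrak \cite{EL}, defined equilibrium policies in the model of Merton \cite{Mer}; see also \cite{EMP}. For a sum of two exponentials, which they call type I discounting, they derived a system of differential equations and solved it for CRRA utility. They left other utilities open, and they found that the infinite horizon problem may have two equilibria. On a finite horizon, Mbodji \cite{Mb} treats general utilities by taking marginal utility as the state variable and solving for a utility weighted discount rate (see also \cite{MP}, and \cite{HL01} for the discrete time ancestor of this rate). We borrow both devices. L\"u, Ma and Wang \cite{LMW1} prove finite horizon well-posedness for bounded data and uniformly elliptic controlled volatility. They show in \cite{LMW2} that continuous equilibria need not exist when the diffusion can degenerate. These results concern a fixed discount function.

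The limit of a vanishing present is the instantaneous gratification (IG) model of Harris and Laibson \cite{HL}, which builds on Barro \cite{Bar}. In \cite{HL} the share of wealth exposed to risk is fixed, and the limit equation is studied through viscosity solutions. Under restrictions on risk aversion and prudence, it is the Bellman equation of an exponential discounter with a modified utility, and uniqueness follows. The model is now used in household finance, with portfolio choice \cite{Max}. Laibson and Maxted \cite{LM} find numerically that it approximates buffer stock models with a short present very well.

Present bias is known to produce jumps in consumption and poverty traps in other settings: deterministic saving problems \cite{KS,CW16,CW18}, temptation goods \cite{BM}, and history dependent strategies under a credit constraint \cite{BRY}. Here the market is complete and frictionless, the risk premium is positive, and the equilibria are smooth and Markov.

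\medskip
{\bf Our Contributions}

We work with smooth stationary policies having positive stock holdings, and with utilities satisfying (A1) and (A2) of Section 2. Our discount functions include those of type I. As the length $\eps$ of the present goes to zero, equilibria converge along subsequences to solutions of a free boundary problem (Theorem \ref{conv}).

The main result is Theorem \ref{main}. Let $\hat\pi(x)$ be the amount that Merton's exponential discounter invests in the stock, which has excess return $\mu$ and volatility $\sigma$, and put
\[
\Theta=(1-\beta)\frac{\sigma^2}{\mu}\sup_{x>0}\hat\pi'(x).
\]
If $\Theta\le1$, the limit is the one given by the IG equation. If $\Theta>1$, no limit of equilibria solves that equation, even in the viscosity sense. Every limit then has a \emph{ceiling}. As wealth rises toward it, the agent sells all her stock and consumes more than her interest income. For $\eps>0$, crossing the ceiling from below takes a time exponential in $1/\eps$.

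As a consequence, we obtain the exact bound on prudence under which the IG equation is right in every market (Corollary \ref{prud}). A violation of this bound at one consumption level produces a ceiling in some market, even if relative risk aversion exceeds one everywhere.

The free boundary problem has a unique solution if the interest rate does not exceed the long-run discount rate, or if the bound on prudence is reached or exceeded on a single interval only. In the second case the ceiling is explicit (Theorem \ref{uniq}). Finally, if $\Theta<1$ and the bound holds strictly in the limits of small and large consumption, the game itself has exactly one equilibrium for small $\eps$, within $O(\eps)$ of the IG policy (Theorem \ref{below}).

The key step is inequality \eqref{key}. It shows that the term which the IG equation neglects can survive in the limit only where the stock holding vanishes. Where it survives, its sign is the opposite of the one a viscosity solution would need.

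\medskip
{\bf Organization of the paper}

Section 2 sets up the model. Section 3 derives the limit problem, and Section 4 studies the ceilings. Section 5 concludes. All proofs are in the Appendix.

\section{The model and problem formulation}

\subsection{Financial Market}
A savings account pays the rate $r>0$, and a stock follows $dS=S[(r+\mu)\,dt+\sigma\,dW]$, where $\mu,\sigma>0$ and $W$ is a Brownian motion. We write $\theta=\mu/\sigma$ for the Sharpe ratio and $\nu=\theta^2/2$.

\subsection{Investment-consumption policies and wealth processes}
A stationary policy is a pair $F=(F_1,F_2)$. At wealth $x$, the agent holds the amount $F_1(x)$ in the stock and consumes $F_2(x)$. Her wealth solves
\begin{equation}\label{wealth}
d\bar X_t=[r\bar X_t+\mu F_1(\bar X_t)-F_2(\bar X_t)]\,dt+\sigma F_1(\bar X_t)\,dW_t,\qquad \bar X_0=x.
\end{equation}

\subsection{Discount Function}
Fix $\rho>0$ and $\beta\in(0,1)$, and put $\alpha=1-\beta$. For $0<\eps\le1$ let
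\begin{equation}\label{disc}
h(t)=e^{-\rho t}\,[\beta+\alpha H(t/\eps)].
\end{equation}
Here $H$ is a fixed $C^1$ function with $H(0)=1$ such that, for some constant $K$,
\[
0\le -H'(t)\le KH(t),\qquad H(t)\le Ke^{-t/K}.
\]
One may read $H(t/\eps)$ as the probability that the present lasts beyond $t$. The choice $H(t)=e^{-t}$ gives the type I functions of \cite{EP}, which are also the mean discount functions of the present--future model in \cite{HL}.

\subsection{Utility Function}
The utility $U\in C^3(0,\infty)$ satisfies $U'>0>U''$. Let $T=-U'/U''$ be its risk tolerance. The polynomial
\[
Q(a)=\nu a^2+(r-\rho-\nu)a-r
\]
has roots $k>1$ and $-l<0$. We make two standing assumptions.

\begin{itemize}
\item[(A1)] There are constants $a_1>0$, $a_2\in(1,k)$ and $a_3$ such that $a_1\le T(\xi)/\xi\le a_2$ and $|T'(\xi)|\le a_3$ for all $\xi>0$.
\item[(A2)] $\alpha T'(\xi)<1$ for all small $\xi$, and the equation $\alpha T'(\xi)=1$ has finitely many roots in each bounded interval.
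\end{itemize}

The inequality $a_2<k$ is Merton's condition for a finite value at relative risk aversion $1/a_2$. Since $1+T'$ is the ratio of prudence to risk aversion, conditions on $T'$ are conditions on prudence. The Inada conditions follow from (A1), and $I$ denotes the inverse of $U'$.

\subsection{Objective}

\begin{definition}\label{adm}
A policy $F$ is \emph{admissible} if it is $C^1$ and there is a constant $L$, depending on $F$, such that for all $x>0$
\[
0<F_1(x),F_2(x)\le Lx,\qquad \E_x\int_0^\infty e^{-\rho t}|U(F_2(\bar X_t))|\,dt\le L(x^L+x^{-L}).
\]
Its \emph{value} is $v(x)=\E_x\int_0^\infty h(t)U(F_2(\bar X_t))\,dt$.
\end{definition}

Let $J_\delta(x,\zeta,\kappa)$ be the expected utility, discounted by $h$, of an agent who invests the proportion $\zeta\in\R$ of her wealth and consumes the proportion $\kappa>0$ during $[0,\delta]$, and applies the feedback $F$ afterwards. The equilibrium concept is the feedback one of \cite{EP,EMP}.

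\begin{definition}
An admissible policy is an \emph{equilibrium} if, for all $x,\zeta,\kappa$,
\[
\liminf_{\delta\downarrow0}\frac{v(x)-J_\delta(x,\zeta,\kappa)}{\delta}\ge0 .
\]
\end{definition}

We want to describe all equilibria for small $\eps$. The formal limit is the IG equation
\begin{equation}\label{IG}
\rho v=\beta U(I(v'))+(rx-I(v'))v'+\sup_{\pi\in\R}\Big[\mu\pi v'+\tfrac12\sigma^2\pi^2v''\Big].
\end{equation}
It is usually written for $V=v/\beta$, so that consumption satisfies $U'=\beta V'$.

\section{The Limit of the Equilibrium Policies}

\subsection{A Present of Positive Length}
We index states by $z$, where $e^{-z}$ is marginal utility. Put
\[
c(z)=I(e^{-z}),\qquad G=U\circ c,\qquad g=G'=e^{-z}c',\qquad f=c-\alpha c'.
\]
Then $c'=T(c)$, so that $a_1c\le c'\le a_2c$ and $f'=(1-\alpha T'(c))\,c'$. Put also
\[
b=r-\rho+\nu,\qquad j=-h'-\rho h\ge0,\qquad \alpha_\eps=\int_0^\infty j(t)\,dt=\alpha+O(\eps).
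\]
Let $\cL X=\nu X''+(r-\rho-\nu)X'-rX$, and
\[
\cG\phi(z)=\frac1{\nu(k+l)}\Big[\int_{-\infty}^ze^{-l(z-s)}\phi(s)\,ds+\int_z^\infty e^{-k(s-z)}\phi(s)\,ds\Big].
\]
If $\phi$ is continuous and $|\phi|\le c$, then $\cG\phi$ is the only solution of $\cL X+\phi=0$ with $X/c$ bounded. Since $a_2<k$, it is bounded by a fixed multiple of $c$, and so are its first two derivatives.

\begin{proposition}\label{ident}
Let $F$ be an equilibrium. Then $x\mapsto-\log v'(x)$ is an increasing $C^2$ diffeomorphism of $(0,\infty)$ onto $\R$, and its inverse $X$ satisfies
\begin{equation}\label{pol}
F_1(X(z))=\frac{\mu}{\sigma^2}X'(z),\qquad F_2(X(z))=c(z).
\end{equation}
The process $Z=-\log v'(\bar X)$ solves
\begin{equation}\label{Z}
dZ_t=(b-R(Z_t))\,dt+\theta\,dW_t
\end{equation}
for a continuous function $R\ge0$. Let $P_t$ be its semigroup, and define
\[
u=v\circ X,\qquad w=\int_0^\infty j(t)P_tG\,dt,\qquad M=e^z(\alpha_\eps G-w),\qquad \Phi=\nu X'+M.
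\]
Then $u'=e^{-z}X'$ and
\begin{gather}
\cL X+c=RX'=e^zw',\label{euler}\\
\rho u=(1-\alpha_\eps)G+e^{-z}(rX-c+\Phi),\label{hjb}\\
\Phi'=\Phi+(\rho-r)X'+rX-(c-\alpha_\eps c').\label{ode}
\end{gather}
\end{proposition}

The proof is in Appendix A.

The function $M=e^z\int j(t)(G-P_tG)\,dt$ measures how much the utility of consumption is expected to fall before the present ends. Equation \eqref{IG} is what \eqref{hjb} becomes if $M$ is dropped and $\alpha_\eps$ is replaced by $\alpha$. The next result tells us when this is allowed.

\begin{proposition}\label{est}
There are a constant $C$ and numbers $\omega_\eps$, with $\omega_\eps\to0$ as $\eps\to0$, such that every equilibrium satisfies
\begin{equation}\label{bounds}
X+X'+|M|\le Cc,\qquad X''\ge-Cc,\qquad M\ge-\omega_\eps c,
\end{equation}
and, for all $z\in\R$ and $0<\eta\le1$,
\begin{equation}\label{key}
M(z)\le Cc(z)\Big[\eta+\frac{\eps}{\eta^2}\Big(1+\int_{z-\eta}^zR(s)\,ds\Big)\Big].
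\end{equation}
The constant $C$ does not depend on $\eps$. Both $C$ and $\omega_\eps$ depend on $U$ only through the constants in {\rm(A1)}.
\end{proposition}

The proof is in Appendix B. We also need to know that there are equilibria to study.

\begin{proposition}\label{exist}
For every $\eps\in(0,1]$ there is an equilibrium.
\end{proposition}

The proof is in Appendix C. These three propositions do not use (A2).

\subsection{A Vanishing Present}
A function is \emph{semiconvex} if, on each bounded interval, it becomes convex after adding a multiple of $z^2$. Its derivative can then jump upward only.

\begin{definition}\label{limdef}
A \emph{solution of the limit problem} is a pair $(X,\Phi)$ of functions on $\R$ such that $X>0$ is semiconvex, $\Phi\ge0$ is locally Lipschitz, $(X+\Phi)/c$ is bounded, and almost everywhere
\begin{equation}\label{lim}
\Phi'=\Phi+(\rho-r)X'+rX-f,\qquad \nu X'\in\{0,\Phi\}.
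\end{equation}
A \emph{plateau} is a maximal interval on which $X$ is constant, with endpoints $z_1<z_2\le\infty$. The value $x^*$ of $X$ on a plateau is a \emph{ceiling}.
\end{definition}

This problem does not involve $H$. Given a solution, let $\bar x=\sup X\le\infty$. At every $x<\bar x$ which is not a ceiling, define $F^0(x)$ by \eqref{pol}. Define $v^0$ by
\begin{equation}\label{v0}
\rho\, v^0(X(z))=\beta G(z)+e^{-z}\big(rX(z)-c(z)+\Phi(z)\big),
\end{equation}
and extend it continuously by a constant on $[\bar x,\infty)$.

\begin{theorem}\label{conv}
Let $\eps_n\to0$ and let $F^n$ be any equilibrium for $\eps_n$. Along a subsequence, $(X_n,\Phi_n)$ converges locally uniformly to a solution of the limit problem. For this solution $F^0$ and $v^0$ are well defined, and along the subsequence:
\begin{enumerate}
\item[(i)] $v_n\to v^0$ locally uniformly on $(0,\infty)$;
\item[(ii)] $F^n(x)\to F^0(x)$ at every $x<\bar x$ which is not a ceiling.
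\end{enumerate}
\end{theorem}

The proof is in Appendix D.

\section{Wealth Ceilings}

\subsection{General Utility}
Merton's investor, with utility $U$ and discount function $e^{-\rho t}$, has wealth $\hat X=\cG c$ at marginal utility $e^{-z}$, and her stock holding is $\hat\pi(\hat X)=\mu\hat X'/\sigma^2$; see \cite{KLSS}. Put
\begin{equation}\label{Theta}
\Theta=\alpha\sup_z\frac{\hat X''(z)}{\hat X'(z)}=(1-\beta)\frac{\sigma^2}{\mu}\sup_x\hat\pi'(x),\qquad X_0=\cG f=\hat X-\alpha\hat X'.
\end{equation}
Dropping $M$ leads to $\cL X+f=0$, so $X_0$ is the wealth function predicted by the IG equation. It is nondecreasing exactly when $\Theta\le1$.

\begin{theorem}\label{main}
Assume {\rm(A1)} and {\rm(A2)}. If $\Theta\le1$, the only solution of the limit problem is $(X_0,\nu X_0')$, and it has no ceiling. If $\Theta>1$, every solution has a ceiling.

Let equilibria $F^n$ converge as in Theorem \ref{conv}, and let $x^*$ be a ceiling of the limit, with plateau from $z_1$ to $z_2$. Then the following hold.
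\begin{enumerate}
\item[(i)] As $x\uparrow x^*$, the stock holding $F_1^0(x)$ tends to $0$, and
\[
F_2^0(x)\to c(z_1)=rx^*+(1-\beta)T(c(z_1)).
\]
\item[(ii)] Consumption jumps: for every $x>x^*$ we have $\liminf F_2^n(x)\ge c(z_2)>c(z_1)$, where $c(\infty)=\infty$.
\item[(iii)] There is $\delta>0$, the same for all sequences with this limit, such that whenever $x<x^*<x'$, the wealth under $F^n$ satisfies
\[
\PP_x\Big(\bar X_t\ge x'\ \text{for some}\ t\le e^{\delta/\eps_n}\Big)\le e^{-\delta/\eps_n}\qquad\text{for all large }n.
\]
\item[(iv)] The limit value $v^0$ is not a viscosity subsolution of \eqref{IG} at $x^*$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{prud}
Fix $\rho$ and $\beta$. Let $U$ satisfy {\rm(A2)}, and the bounds in {\rm(A1)} for some $a_1>0$, $a_2>1$ and $a_3$. If
\begin{equation}\label{HLcond}
(1-\beta)T'(\xi)\le1\qquad\text{for all }\xi>0,
\end{equation}
then $\Theta\le1$ in every market with $k>a_2$. If \eqref{HLcond} fails at one point, then $k>a_2$ and $\Theta>1$ whenever $r=\rho$ and the Sharpe ratio is small enough.
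\end{corollary}

Both results are proved in Appendix E.

Condition \eqref{HLcond} says that prudence is at most $(2-\beta)/(1-\beta)$ times risk aversion. It is equivalent to the convexity of $y\mapsto\beta U(I(y))-yI(y)$, the property behind the modified utility of \cite{HL}. It can fail for very risk averse agents, because $T$ may rise steeply on a short interval while $T(\xi)/\xi$ stays small.

\begin{remark}
Ceilings come from the lack of commitment. Let $B_t=bt+\theta W_t$. By the martingale method, the plan which is optimal at time $0$ consumes $c(z+B_t+\log(e^{\rho t}h(t)))$ for some $z\ge\hat X^{-1}(x)$. Its wealth is therefore at least $\hat X(\hat X^{-1}(x)+\log\beta+B_t)$ for every $\eps$. This tends to infinity when $b>0$, in particular when $r=\rho$.
\end{remark}

\subsection{Locating the Ceiling}

\begin{theorem}\label{uniq}
The limit problem has exactly one solution in each of the following cases:
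\begin{enumerate}
\item[(a)] $r\le\rho$;
\item[(b)] the set $J=\{z:\alpha T'(c(z))\ge1\}$ is an interval.
\end{enumerate}
In these cases Theorem \ref{conv} holds without passing to a subsequence, and the limit does not depend on $H$.

In case {\rm(b)}, if $\Theta>1$, there is exactly one ceiling. It is $x^*=f(z_1)/r$, where $z_1$ is the only point of $J$ with
\begin{equation}\label{z1}
\int_{-\infty}^{z_1}e^{ls}f'(s)\,ds=0 .
\end{equation}
The plateau ends at the first $z_2\in(z_1,\infty]$ such that
\begin{equation}\label{z2}
\int_{z_2}^\infty e^{-ks}\Phi_*(s)\,ds=0,\qquad\text{where}\quad \Phi_*(z)=\int_{z_1}^ze^{z-s}\big(f(z_1)-f(s)\big)\,ds .
\end{equation}
\end{theorem}

The proof is in Appendix F.

As an example, let the agent divide her spending between a necessity with logarithmic utility and a luxury with relative risk aversion $1/3$. Then $c(z)=e^z+e^{3z}$, and $T'$ increases from $1$ to $3$. Take $\beta=1/2$ and $r=\rho=12\nu$, so that $k=4$, $l=3$ and $\Theta=3/2$. We have $f=(e^z-e^{3z})/2$, and \eqref{z1}, \eqref{z2} give $e^{2z_1}=1/2$ and $z_2=\infty$. The limit is
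\[
rX(z)=\tfrac12e^z-e^{3z}+\tfrac1{\sqrt2}e^{4z}\quad(z\le z_1),\qquad x^*=\frac1{4\sqrt2\,r}.
\]
Since $X'$ has a double zero at $z_1$, the stock holding vanishes like $(x^*-x)^{2/3}$. The first two terms of the formula make up $rX_0$. The third shows that the effect of the ceiling extends to all the states below it.

\subsection{Below the Threshold}

\begin{theorem}\label{below}
Assume that $\Theta<1$, and that $\limsup\alpha T'(\xi)<1$ both as $\xi\to0$ and as $\xi\to\infty$. Then there are $\eps_0>0$ and $C$ such that, for $\eps\le\eps_0$, there is exactly one equilibrium $F$. It satisfies
\[
|F_1(x)-F_1^0(x)|+|F_2(x)-F_2^0(x)|\le C\eps x\qquad\text{for all }x>0,
\]
where $F^0$ is given by \eqref{pol} with $X=X_0$.
\end{theorem}

The proof is in Appendix G.

\section{Concluding Remarks}

Under (A1) and (A2), one number computed from Merton's classical solution decides whether the IG equation describes an investor with a short present. Above the threshold she switches off the noise in her own wealth at certain levels, and these become barriers to accumulation.

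We have not shown that the limit is unique when $\Theta>1$, $r>\rho$ and $J$ has several components. Theorem \ref{main} then applies to each limit point. We have also not proved uniqueness at a fixed $\eps>0$ above the threshold. Finite horizons, labor income and borrowing constraints are not covered.

\section{Appendix}

Throughout, $B_t=bt+\theta W_t$ and $\gamma=a_2-1>0$. Direct computation gives
\begin{equation}\label{mom}
e^{-\rho t}\E e^{\gamma B_t}=e^{Q(a_2)t},\qquad e^{-\rho t}\E e^{-B_t}=e^{-rt},\qquad Q(a_2)<0 .
\end{equation}
By (A1), $g$ is comparable to $e^{-z}c$, we have $|g'|\le(1+a_3)g$, and
\begin{equation}\label{growth}
g(z+s)\le Ce^{\gamma s}g(z)\quad(s\ge0),\qquad -Ce^{-z}\le \frac{G(z)-G(0)}{c(0)}\le Ce^{\gamma z}.
\end{equation}
We often use that the semigroup of a one-dimensional diffusion with pathwise uniqueness maps nondecreasing functions to nondecreasing functions.

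\bigskip
\noindent{\bf A\quad Proof of Proposition \ref{ident}}

\begin{lemma}\label{foc}
Let $F$ be admissible, and put $\phi=U\circ F_2$ and $v_1(x)=-\E_x\int_0^\infty h'(t)\phi(\bar X_t)\,dt$. Then $v\in C^2$ and
\begin{equation}\label{lin}
(rx+\mu F_1-F_2)v'+\tfrac12\sigma^2F_1^2v''+\phi=v_1 .
\end{equation}
The policy is an equilibrium if and only if $U'(F_2)=v'$ and $\sigma^2F_1v''=-\mu v'$.
\end{lemma}

\begin{proof}
For a kernel $m$, write $V_m(x)=\E_x\int_0^\infty m(t)\phi(\bar X_t)\,dt$. Admissibility gives
\begin{equation}\label{kern}
|V_m(x)|\le L(x^L+x^{-L})\sup_te^{\rho t}|m(t)|.
\end{equation}
For $m=h$ or $m=h'$, the function $e^{\rho t}m(t)$ is bounded and uniformly continuous. Let $S$ be the hitting time of $\{x_0/2,x_0,2x_0\}$. By the strong Markov property,
\[
V_m(x)=\E_x\Big[\int_0^Sm(t)\phi(\bar X_t)\,dt+V_{m(S+\cdot)}(\bar X_S)\Big].
\]
Since $F_1>0$, as $x\to x_0$ we have $S\to0$ in probability and $\PP_x(\bar X_S=x_0)\to1$. With \eqref{kern}, this shows that $v$ and $v_1$ are continuous.

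The Markov property and Fubini's theorem give
\[
\E_xv(\bar X_t)-v(x)=\E_x\int_0^t(v_1-\phi)(\bar X_s)\,ds .
\]
So $v(\bar X_t)+\int_0^t(\phi-v_1)(\bar X_s)\,ds$ is a martingale. By optional stopping, on each compact interval $v$ equals the $C^2$ solution of the linear equation \eqref{lin} with the same boundary values.

Let $Y$ be the wealth during a deviation. It is a geometric Brownian motion, and
\[
J_\delta=\E\int_0^\delta h(t)U(\kappa Y_t)\,dt+\E V_{h(\delta+\cdot)}(Y_\delta).
\]
By \eqref{kern}, $V_{h(\delta+\cdot)}=v-\delta v_1+o(\delta)(x^L+x^{-L})$, uniformly in $x$. Put $\mathcal H(\pi,\xi)=(rx+\mu\pi-\xi)v'+\frac12\sigma^2\pi^2v''+U(\xi)$. Using \eqref{lin} we obtain
\[
\lim_{\delta\downarrow0}\delta^{-1}(v(x)-J_\delta)=v_1(x)-\mathcal H(\zeta x,\kappa x)=\mathcal H(F_1,F_2)-\mathcal H(\zeta x,\kappa x).
\]
Thus $F$ is an equilibrium exactly when it maximizes $\mathcal H$. The two stated equations are the first order conditions. They force $v''<0$, so they are also sufficient.
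\end{proof}

Let $F$ be an equilibrium and $z(x)=-\log v'(x)$. Then $z'=\mu/(\sigma^2F_1)$ is positive and $C^1$. Since $F_2(x)\le Lx$, we have $z(0+)=-\infty$. If $z$ were bounded above, then $F_2$ would be bounded, so $v$ would be bounded above while $\inf v'>0$. This is impossible, so $z$ is onto $\R$. Formulas \eqref{pol} and $u'=e^{-z}X'$ follow.

By It\^o's formula, $Z$ has volatility $\theta$ and a continuous drift, which we call $b-R$. Comparing the drift of $X(Z)$ with \eqref{wealth} gives $\nu X''+(b-R)X'=rX+2\nu X'-c$, that is, $\cL X+c=RX'$. Since $v_1\circ X=\rho u+w$, equation \eqref{lin} reads
\begin{equation}\label{hjb2}
\rho u+w=G+e^{-z}(rX-c+\nu X').
\end{equation}
This is \eqref{hjb}. It shows that $w\in C^1$, and differentiating it gives $e^zw'=\cL X+c$. Now $w$ is nondecreasing because $G$ is, so $R\ge0$. Finally,
\begin{equation}\label{Meq}
M'=M+\alpha_\eps c'-(\cL X+c),
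\end{equation}
and adding $\nu X''$ gives \eqref{ode}.\hfill$\square$

\bigskip
\noindent{\bf B\quad Proof of Proposition \ref{est}}

\begin{lemma}\label{sub}
Let $X\in C^2(\R)$ be positive and increasing, with $X=o(e^{kz})$ at $+\infty$ and $\cL X+c\ge0$. Then $X+X'\le Cc$ and $X''\ge-Cc$, where $C$ does not depend on $X$.
\end{lemma}

\begin{proof}
For $\delta>0$, the function $E=X-\cG c-\delta(e^{kz}+e^{-lz})$ tends to $-\infty$ at both ends and satisfies $\cL E\ge0$. It cannot have a positive maximum. Hence $X\le\cG c\le Cc$. Integrating $\nu X''\ge-(r-\rho-\nu)X'-c$ gives $\nu X'(z)\le\nu X'(s)+Cc(z)$ for $s\in[z,z+1]$. Integrating this in $s$ gives $X'\le Cc$, and the bound on $X''$ follows.
\end{proof}

\emph{Step 1: bounds on $X$.} Since $R\ge0$,
\begin{equation}\label{dom}
Z_{t+s}\le Z_t+B_{t+s}-B_t,\qquad\text{and so}\qquad u(z)\le\int_0^\infty h(t)\,\E G(z+B_t)\,dt .
\end{equation}
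By \eqref{mom} and \eqref{growth}, $u(z)=O(e^{\gamma z})$ at $+\infty$. For $z\ge0$ we have $X(z)\le X(0)+e^z(u(z)-u(0))=O(e^{a_2z})$. So Lemma \ref{sub} applies, by \eqref{euler}.

\emph{Step 2: bounds on $M$.} Put
\[
\Gamma_t^+(z)=\E_z(G(Z_t)-G(z))^+,\qquad \Gamma_t^-(z)=\E_z(G(z)-G(Z_t))^+ .
\]
Then $M=e^z\int j\,(\Gamma^-_t-\Gamma_t^+)\,dt$. By \eqref{dom} and \eqref{growth}, $\Gamma_t^+\le Cg\,\omega(t)$, where $\omega(t)=\E(e^{\gamma B_t}-1)^+$. The function $e^{-\rho t}\omega(t)$ is continuous, bounded and integrable, and it vanishes at $0$. The measure $e^{\rho t}j(t)\,dt$ has mass $\alpha$ and concentrates at $0$. Hence $\int j\omega\,dt\to0$, which gives the lower bound on $M$.

Since $\int(j+\rho h)\,dt=1$, equation \eqref{hjb2} says that
\[
\int_0^\infty(j+\rho h)(\Gamma_t^--\Gamma_t^+)\,dt=e^{-z}(c-rX-\nu X')\le Cg .
\]
Therefore $\int(j+\rho h)\Gamma_t^-\,dt\le Cg$. This gives $|M|\le Cc$, and also $\int e^{-\rho t}\Gamma^-_t\,dt\le Cg$, because $h\ge\beta e^{-\rho t}$. By \eqref{dom}, $\Gamma_{t+s}^-\ge\PP(B_s\le0)\,\Gamma_t^-$. Integrating over $s\in[0,1]$, we obtain
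\begin{equation}\label{Gam}
\Gamma_t^-(z)\le Ce^{\rho t}g(z)\qquad\text{for all }t,z .
\end{equation}

\emph{Step 3: the time needed to fall by $\eta$.} Start $Z$ at $z$, and let $S$ be the hitting time of $z-\eta$. For $s\le z$, let $A(s)=\nu^{-1}\int_s^z(R+|b|)$. Define $\psi\in C^1$ by $\psi=0$ on $[z,\infty)$ and
\[
\psi'(s)=-\int_s^ze^{A(s')-A(s)}\,ds'\qquad(s\le z).
\]
For $s<z$ we have $\nu\psi''+(b-R)\psi'=\nu+(b+|b|)\psi'\le\nu$. It\^o's formula gives $\psi(z-\eta)\,\PP(S\le t)\le\nu t$.

Cut $[z-\eta,z]$ into $N\le1+A(z-\eta)$ intervals, on each of which $A$ varies by at most $1$. If their lengths are $\eta_i$, then
\[
\psi(z-\eta)=\iint_{z-\eta<s<s'<z}e^{A(s')-A(s)}\,ds\,ds'\ge\frac1{2e}\sum_i\eta_i^2\ge\frac{\eta^2}{2eN}.
\]
Hence
\begin{equation}\label{fall}
\PP(S\le t)\le \frac{Ct}{\eta^2}\Big(1+\int_{z-\eta}^zR\Big).
\end{equation}
By the strong Markov property and \eqref{Gam},
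\[
\Gamma^-_t(z)\le G(z)-G(z-\eta)+\E\big[1_{S\le t}\,\Gamma^-_{t-S}(z-\eta)\big]\le Cg(z)\big[\eta+e^{\rho t}\PP(S\le t)\big].
\]
Multiply by $e^zj(t)$ and integrate. Since $\int te^{\rho t}j(t)\,dt=\alpha\eps\int H$, inequality \eqref{fall} gives \eqref{key}.\hfill$\square$

\bigskip
\noindent{\bf C\quad Proof of Proposition \ref{exist}}

We first collect standard facts about \eqref{Z} with a bounded measurable drift. This equation has a unique strong solution \cite{Zv}.

\begin{lemma}\label{heat}
Let $R$ be measurable, with $0\le R\le\Lambda$. Then $q_t=(P_tG)'$ exists, is nonnegative and continuous in $(t,z)$, and solves $\partial_tq=\nu q''+((b-R)q)'$ in distributions. There is a constant $C$, depending on $\Lambda$, such that
\[
q_t\le Ce^{Ct}g,\qquad |P_tG-G|\le Cte^{Ct}g,\qquad |q_t-\tilde q_t|\le C\sqrt t\,e^{Ct}\|R-\tilde R\|_\infty\,g ,
\]
where $\tilde q$ corresponds to a second such function $\tilde R$. If a sequence of such functions converges weak-$*$, the corresponding $q$ converge locally uniformly in $(t,z)$.
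\end{lemma}

\begin{proof}
Let $N_t$ be the semigroup of $\nu\partial_z^2$. In the norm $\sup|\cdot|/g$, the operators $N_t$ and $\sqrt t\,\partial_zN_t$ are bounded by $Ce^{Ct}$, because $g'/g$ is bounded. So the Volterra equation
\[
q_t=N_tg+\int_0^t\partial_zN_{t-s}\big((b-R)q_s\big)\,ds
\]
has a unique solution, and Gronwall's lemma gives the first and third bounds. The solutions are locally H\"older continuous, uniformly in $R$. The last assertion thus follows from Ascoli's theorem and uniqueness.

The function $N_tG+\int_0^tN_{t-s}((b-R)q_s)\,ds$ has derivative $q_t$. It is therefore a strong solution of Kolmogorov's equation with exponential growth, and it equals $P_tG$ by the It\^o--Krylov formula \cite{Kry}. Monotonicity gives $q_t\ge0$. The second bound follows from It\^o's formula and $|\nu g'+(b-R)g|\le Cg$.
\end{proof}

\emph{Step 1: a truncated problem.} Let $\Lambda=K/\eps$, so that $0\le j\le\Lambda h$. The set $\{0\le R\le\Lambda\}\subset L^\infty(\R)$ is convex, and it is compact and metrizable in the weak-$*$ topology. By Lemma \ref{heat}, the map
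\[
R\longmapsto\int_0^nj(t)q_t\,dt\Big/\int_0^nh(t)q_t\,dt
\]
sends this set continuously into itself. The Schauder--Tychonoff theorem gives a fixed point $R_n$, which is a continuous function. For $R=R_n$, put
\[
\bar q_n=\int_0^nh(t)q_t\,dt,\qquad X_n(z)=\int_{-\infty}^ze^s\bar q_n(s)\,ds .
\]
Then $X_n+X_n'\le C_nc$. Multiply the equation for $q_t$ by $e^zh(t)$, integrate over $[0,n]$, and use $\int_0^njq_t\,dt=R_n\bar q_n$. This gives, in distributions,
\begin{equation}\label{trunc}
(\cL X_n+c-R_nX_n')'=e^zh(n)\,q_t\big|_{t=n}\ge0 .
\end{equation}
In particular $X_n\in C^2$. The expression in parentheses, tested against translates of a fixed test function, tends to $0$ at $-\infty$. So it is nonnegative. Lemma \ref{sub} now gives $\bar q_n\le Cg$, with $C$ independent of $n$.

\emph{Step 2: removing the truncation.} Since $h\ge\beta e^{-\rho t}$, the function $CG-\int_0^ne^{-\rho s}P_sG\,ds$ is nondecreasing for a suitable $C$ independent of $n$. Applying $P_t$, we find that $y(t)=\int_t^ne^{-\rho s}q_s(z)\,ds$ satisfies
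\[
y(t)\le Ce^{-\rho t}q_t(z)=-Cy'(t)\qquad(0\le t\le n).
\]
Hence $y(t)\le Ce^{-t/C}g(z)$, uniformly in $n$.

Let $R$ be a weak-$*$ limit point of $R_n$, and let $q_t$ now correspond to $R$. By this tail bound and Lemma \ref{heat}, the function $\bar q=\int_0^\infty hq_t\,dt$ is continuous, $0<\bar q\le Cg$, and $R=\int_0^\infty jq_t\,dt/\bar q$ is continuous. Put $X(z)=\int_{-\infty}^ze^s\bar q(s)\,ds$. The computation leading to \eqref{trunc} now has no boundary term. So $X\in C^2$, $\cL X+c=RX'$ and $X+X'\le Cc$.

\emph{Step 3: verification.} Constants may now depend on $\eps$. Let $\chi$ be a fixed smooth probability density, translated so that its support lies in $[z-1,z]$. Testing $c\le\Lambda X'-\cL X$ against $\chi$ gives $c(z)\le CX(z)$. So $X$ is comparable to $c$, and \eqref{pol} defines a $C^1$ policy with $0<F_i(x)\le Cx$. By It\^o's formula, its wealth process is $X(Z)$.

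Both $|P_tG(z)-\int\chi P_tG|$ and $|\frac d{dt}\int\chi P_tG|$ are at most $C\int_{z-1}^zq_t$. Therefore
\[
\int_0^\infty e^{-\rho t}|P_tG(z)|\,dt\le C(|G(z)|+g(z)).
\]
Also $P_t|G|=2P_tG^+-P_tG$ and $P_tG^+(z)\le\E G^+(z+B_t)$. By \eqref{mom} and \eqref{growth}, it follows that $\int e^{-\rho t}P_t|G|\,dt\le Ce^{C|z|}$. Since $|z|\le C(1+|\log X(z)|)$, the policy is admissible. Its value satisfies $(v\circ X)'=\bar q=e^{-z}X'$, so $v'(X(z))=e^{-z}$. Lemma \ref{foc} shows that it is an equilibrium.\hfill$\square$

\bigskip
\noindent{\bf D\quad Proof of Theorem \ref{conv}}

For later use, we let the utility vary in the next lemma.

\begin{lemma}\label{comp}
Let utilities $U_n$ satisfy {\rm(A1)} with the same constants. Suppose that $c_n\to c>0$ in $C^1_{\rm loc}$, that $G_n\to G$ locally uniformly, and that $f=c-\alpha c'$ is positive near $-\infty$. Take equilibria for $U_n$ and $\eps_n\to0$.

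Along a subsequence, $(X_n,\Phi_n,u_n)$ converges locally uniformly to a triple $(X,\Phi,u)$. The pair $(X,\Phi)$ solves the limit problem, $\rho u$ is the right-hand side of \eqref{v0}, and $u'=e^{-z}X'$. Moreover, $X_n'(z_n)\to X'(z)$ whenever $z_n\to z$ and $X$ is differentiable at $z$.
\end{lemma}

\begin{proof}
By \eqref{bounds} and \eqref{ode}, the functions $X_n$ and $\Phi_n$ are locally bounded and locally Lipschitz, and the $X_n$ are semiconvex, all uniformly in $n$. Pass to a convergent subsequence. The assertion on $X_n'$ is a standard property of convex functions. The assertions on $u$, the growth bound and the differential equation in \eqref{lim} follow from Propositions \ref{ident} and \ref{est}. The lower bound on $M_n$ gives $\Phi\ge\nu X'\ge0$ wherever $X'$ exists.

Suppose that $X'(z)$ exists and is positive. There are $\eta_0,\delta>0$ such that $X_n'\ge\delta$ on $[z-\eta_0,z]$ for large $n$. By \eqref{euler},
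\[
\int_{z-\eta_0}^zR_n\le\delta^{-1}\int_{z-\eta_0}^z(\cL X_n+c_n),
\]
and the right-hand side is bounded by \eqref{bounds}. So \eqref{key} gives $\limsup M_n(z)\le Cc(z)\eta$ for all small $\eta$. Hence $\Phi(z)=\nu X'(z)$.

It remains to show that $X>0$. Otherwise $X=0$ on a half-line $(-\infty,z_0]$, and $u$ is constant there. By \eqref{dom} and dominated convergence,
\[
u(z)\le\beta\int_0^\infty e^{-\rho t}\,\E G(z+B_t)\,dt .
\]
Letting $z\to-\infty$ shows that $G$ is bounded below, so $\liminf_{z\to-\infty}g(z)=0$. The function $m=e^{-z}\Phi$ satisfies $0\le m\le Cg$. But $m'=-e^{-z}f<0$ near $-\infty$, so $m$ stays away from $0$ as $z\to-\infty$. This is a contradiction.
\end{proof}

\begin{lemma}\label{struct}
Let $(X,\Phi)$ solve the limit problem.
\begin{enumerate}
\item[(a)] If $X'(z_0+)>0$, then $\nu X'=\Phi$ from $z_0$ to the next zero of $\Phi$. There are arbitrarily negative points $z_0$ with $X'(z_0+)>0$.
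\item[(b)] If $\Phi(z_1)=0$, then $\Phi'(z_1)=0$ and $rX(z_1)=f(z_1)$. Moreover, $f'$ is not bounded below by a positive constant near $z_1$.
\item[(c)] Under {\rm(A2)}, the zeros of $\Phi$ lie in $J=\{f'\le0\}$, with at most one in each component. There are finitely many on each half-line $(-\infty,z]$. Each plateau starts at a zero of $\Phi$, and $\nu X'=\Phi$ outside the plateaus.
\end{enumerate}
Parts {\rm(a)} and {\rm(b)} only need $f$ to be locally Lipschitz.
\end{lemma}

\begin{proof}
(a) We have $X'>0$, and so $\nu X'=\Phi$, just to the right of $z_0$. Let $(z_0,z')$ be the maximal interval on which this equality holds. If $z'<\infty$ and $\Phi(z')>0$, semiconvexity gives $X'(z'+)\ge X'(z'-)>0$, contradicting maximality. The second claim holds because $X>0$ and $X(-\infty)=0$.

(b) Since $0\le\nu X'\le\Phi$, we have $|\Phi'-(rX-f)|\le C\Phi$. So $\Phi$ is differentiable at $z_1$, with derivative $rX(z_1)-f(z_1)$. This vanishes because $z_1$ is a minimum. Then $\Phi(z)$ and $X(z)-X(z_1)$ are $o(|z-z_1|)$, and
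\[
\Phi'(z)=f(z_1)-f(z)+o(|z-z_1|).
\]
If $f'\ge\delta>0$ near $z_1$, then $\Phi$ would be negative just to the right of $z_1$.

(c) By (b), the zeros lie in $J$. On a component of $J$ the function $f$ is strictly decreasing and $rX$ is nondecreasing, so they meet at most once. By (A2), only finitely many components meet $(-\infty,z]$. If $\Phi(z)>0$ and $X'(z-)=0$, then (a) shows that $\Phi$ has a zero before $z$, and that $X$ is constant from the last such zero to $z$. The last two claims follow.
\end{proof}

We now prove the theorem. By (A2), $f$ is strictly increasing near $-\infty$, and $f(-\infty)=0$. So Lemma \ref{comp} applies with $U_n=U$. Since $u'=e^{-z}X'$, the function $v^0$ is well defined, continuous and nondecreasing.

Let $x<\bar x$ not be a ceiling. Then $x=X(z)$ for a unique $z$, and $X$ is $C^1$ near $z$ by Lemma \ref{struct}(c). We have $X_n^{-1}(x)\to z$, so $F^n(x)\to F^0(x)$ and $v_n(x)\to v^0(x)$. By monotonicity, $v_n\to v^0$ on all of $(0,\bar x)$, and $\liminf v_n\ge v^0$ on $[\bar x,\infty)$. Concavity gives
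\begin{equation}\label{super}
v_n(x)\le u_n(z)+e^{-z}(x-X_n(z))\qquad\text{for all }x,z .
\end{equation}
Letting $n\to\infty$ and then $z\to\infty$ gives $\limsup v_n\le v^0$ on $[\bar x,\infty)$. Pointwise convergence of concave functions is locally uniform.\hfill$\square$

\bigskip
\noindent{\bf E\quad Proof of Theorem \ref{main} and Corollary \ref{prud}}

Let $(E,D)$ be the difference of two pairs which satisfy the differential equation in \eqref{lim}, and put $Y=D+\nu lE$. Since $\nu kl=r$ and $\rho-r+\nu l=\nu(k-1)$,
\begin{equation}\label{Y}
D'=D+(\rho-r)E'+rE,\qquad Y'=kY+(k-1)(\nu E'-D).
\end{equation}

\emph{The criterion.} Let $(X,\Phi)$ solve the limit problem, and put $M=\Phi-\nu X'\ge0$. If there is no plateau, then $M=0$ by Lemma \ref{struct}(c). So $\cL X+f=0$ and $X=X_0$. Then $X_0'\ge0$, which means that $\Theta\le1$.

Suppose that there is a plateau. Then $M>0$ on a set of positive measure, and $\Phi$ has a first zero $z_*$. Apply \eqref{Y} to $(E,D)=(X-X_0,\Phi-\nu X_0')$, for which $\nu E'-D=-M$. Since $Y=o(e^{kz})$ at $+\infty$,
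\[
Y(z)=(k-1)\int_z^\infty e^{k(z-s)}M(s)\,ds>0\qquad(z\le z_*).
\]
On $(-\infty,z_*)$ we have $D=\nu E'$ and $\cL E=0$, and $E$ is bounded. So $E=Ae^{kz}$ and $Y=\nu(k+l)Ae^{kz}$ there, whence $A>0$. But $X'(z_*-)=0$, so $X_0'(z_*)=-kAe^{kz_*}<0$. Thus $\Theta>1$. Since a solution exists by Proposition \ref{exist} and Theorem \ref{conv}, the first part of the theorem is proved.

\emph{Proof of {\rm(i)} and {\rm(ii)}.} By Lemma \ref{struct}, $\Phi(z_1)=0$ and $rx^*=f(z_1)$. As $x\uparrow x^*$ we have $X^{-1}(x)\uparrow z_1$, and (i) follows. If $x>x^*$ and $z<z_2$, then $X_n(z)<x$ for large $n$, so $F_2^n(x)\ge c(z)$. This gives (ii).

\emph{Proof of {\rm(iii)}.} Choose $s\in(z_1,z_2)$ with $\Phi(s)>0$. Choose $\eta\le1$ such that $[s-2\eta,s+\eta]\subset(z_1,z_2)$ and $Cc(s)\eta<\Phi(s)/2$, where $C$ is the constant in \eqref{key}. Since $X_n'(s)\to0$, we have $M_n(s)\to\Phi(s)$. So \eqref{key} gives $\delta>0$, determined by these choices, such that for large $n$
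\[
\int_{s-\eta}^sR_n\ge\frac{3\nu\delta}{\eps_n}.
\]
Let $\chi$ be smooth and nondecreasing, equal to $0$ left of $s-2\eta$ and to $1$ right of $s-\eta$. Define $\psi_n$ by $\psi_n(s-2\eta)=0$ and
\[
\psi_n'(z)=\chi(z)\exp\Big(\frac1\nu\int_{s-\eta}^z(R_n-b)\Big).
\]
Since $R_n\ge0$ and $\chi'$ is supported in $[s-2\eta,s-\eta]$,
\[
\nu\psi_n''+(b-R_n)\psi_n'=\nu\chi'\exp\Big(\frac1\nu\int_{s-\eta}^z(R_n-b)\Big)\le C,\qquad \psi_n(s+\eta)\ge \frac{e^{3\delta/\eps_n}}C .
\]
For large $n$ we have $X_n(s-2\eta)>x$ and $X_n(s+\eta)<x'$. So $Z$ starts where $\psi_n=0$, and it must reach $s+\eta$ before wealth reaches $x'$. By It\^o's formula, the probability that it does so by time $t$ is at most $Cte^{-3\delta/\eps_n}$. Take $t=e^{\delta/\eps_n}$.

\emph{Proof of {\rm(iv)}.} By \eqref{super}, $e^{-z}$ is a supergradient of $v^0$ at $x^*$ for every $z\in(z_1,z_2)$. With $s$ as above, $y=e^{-s}$ is thus interior to the superdifferential. So for every $A>0$ the function
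\[
x\longmapsto v^0(x^*)+y(x-x^*)-\tfrac A2(x-x^*)^2
\]
touches $v^0$ locally from above at $x^*$. A subsolution of \eqref{IG} would satisfy
\[
\rho v^0(x^*)\le\beta G(s)+y(rx^*-c(s))+\nu y^2/A .
\]
By \eqref{v0}, this reads $\Phi(s)\le\nu y/A$, which is false for large $A$.

\emph{Proof of the corollary.} We have $X_0'=\cG f'$, and \eqref{HLcond} means that $f'\ge0$. This gives the first claim. If $r=\rho$, then $k-l=1$ and $kl=r/\nu$, so $k,l\to\infty$ as $\nu\to0$. The kernel of $r\cG$ is a probability density, which then concentrates at $0$. Since $f'$ is continuous and $|f'|\le Cc$, we get $rX_0'(z)\to f'(z)$ for every $z$. If $f'(z)<0$ for one $z$, it follows that $\Theta>1$ for small $\nu$.\hfill$\square$

\bigskip
\noindent{\bf F\quad Proof of Theorem \ref{uniq}}

\emph{Case {\rm(a)}.} Let $(E,D)=(X_1-X_2,\Phi_1-\Phi_2)$ be the difference of two solutions. We claim that there is no $z_0$ with
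\begin{equation}\label{forb}
E(z_0)\ge0,\qquad D(z_0)>0,\qquad X_1'(z_0+)>0 .
\end{equation}
Suppose there is one. As long as $D>0$ to the right of $z_0$, we have $\Phi_1>0$, and so $\nu X_1'=\Phi_1$ by Lemma \ref{struct}(a). Hence $\nu E'\ge D$ and $E\ge0$. Since $r\le\rho$, equation \eqref{Y} gives $D'\ge D$. So $D$ stays positive forever, and $Y'\ge kY>0$. This contradicts $Y=o(e^{kz})$. The claim also holds with the two solutions exchanged.

Near $-\infty$ we have $\nu X_i'=\Phi_i>0$, so $E=Ae^{kz}$ and $D=\nu kE$. The claim forces $A=0$. Suppose that the solutions differ, and let $z'$ be the largest number such that they agree on $(-\infty,z']$. By Lemma \ref{struct}, on a small interval $(z',z'+\delta)$ each solution has either $X_i'=0$ throughout or $\nu X_i'=\Phi_i>0$ throughout.

If the regimes are the same, both solve one linear system with the same initial data. They then agree beyond $z'$, a contradiction. Otherwise we may assume that $X_1'>0=X_2'$. Then $E'>0$, $E>0$ and $D'>D$ on the interval, so $D>0$ there. This gives \eqref{forb}, again a contradiction.

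\emph{Case {\rm(b)}.} By Theorem \ref{main} we may assume that $\Theta>1$. By Lemma \ref{struct}(c), $\Phi$ has exactly one zero $z_1\in J$. There is one plateau, it starts at $z_1$, and $x^*=f(z_1)/r$. On $(-\infty,z_1)$ we have $\cL X'+f'=0$, which can be written
\[
\nu\big(e^{lz}(X''-kX')\big)'=-e^{lz}f' .
\]
The functions $X'=\Phi/\nu$ and $X''$ tend to $0$ at both ends of this half-line. This gives \eqref{z1}. The integral in \eqref{z1} is strictly decreasing in its upper limit on $J$, so $z_1$ is determined.

The pair $(x^*,\Phi_*)$ solves the differential equation in \eqref{lim} on $[z_1,\infty)$, and $\Phi_*=O(e^{a_2z})$. It coincides with $(X,\Phi)$ on the plateau. If $z_2<\infty$, apply \eqref{Y} to $(E,D)=(X-x^*,\Phi-\Phi_*)$ on $(z_2,\infty)$, where $\nu E'-D=\Phi_*$. Since $Y(z_2)=0$ and $Y=o(e^{kz})$, we obtain \eqref{z2}. If $z_2=\infty$, then \eqref{z2} is trivial. No point of $(z_1,z_2)$ satisfies \eqref{z2}, because $\Phi_*=\Phi>0$ there. So $z_2$ is determined as well. On each side of the plateau, $(X,\Phi)$ solves a linear system with known data at the endpoint, so it is unique.\hfill$\square$

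\bigskip
\noindent{\bf G\quad Proof of Theorem \ref{below}}

Since $X_0'\ge(1-\Theta)\cG c'$, the functions $X_0$ and $X_0'$ are comparable to $c$. Also $|X_0''|\le Cc$.

\emph{Step 1: there is $\delta>0$ such that $X'\ge\delta c'$ for all equilibria with $\eps$ small.} Otherwise there are $\eps_n\to0$, equilibria $X_n$ and points $z_n$ with $X_n'(z_n)/c(z_n)\to0$. If $z_n$ has a bounded subsequence, this contradicts Lemma \ref{comp} and Theorem \ref{main}, because $X_0'>0$. So $|z_n|\to\infty$.

Change units by setting $U_n(\xi)=e^{z_n}[U(c(z_n)\xi)-G(z_n)]/c(z_n)$. This utility satisfies (A1) with the same constants. It has $c_n=c(z_n+\cdot)/c(z_n)$ and $G_n(0)=0$, and $X_n(z_n+\cdot)/c(z_n)$ describes one of its equilibria. Along a subsequence, $c_n$ converges in $C^1_{\rm loc}$ to a function $c_\infty>0$ with locally Lipschitz derivative, and $G_n$ converges too. By the assumption on $T'$, the function $f_\infty=c_\infty-\alpha c_\infty'$ satisfies $f_\infty'\ge\delta_1c_\infty$ almost everywhere, for some $\delta_1>0$. In particular $f_\infty>0$.

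Lemma \ref{comp} gives a limit $(X,\Phi)$. By Lemma \ref{struct}(b), $\Phi$ has no zero. By Lemma \ref{struct}(a), $\nu X'=\Phi>0$ everywhere. So $X_n'(z_n)/c(z_n)\to X'(0)>0$ along the subsequence, a contradiction.

\emph{Step 2: $R$ is bounded independently of $\eps$.} By Step 1, $u-\delta G$ is nondecreasing. Let $\Delta$ denote the increment between two points $z<z'$. Since $h(s)\le\beta^{-1}e^{\rho t}h(t+s)$,
\[
\delta\,\Delta P_tG\le\Delta P_tu=\int_0^\infty h(s)\,\Delta P_{t+s}G\,ds\le\beta^{-1}e^{\rho t}\Delta u .
\]
Integrating against $j(t)$ gives $w'\le\alpha u'/(\beta\delta)$. By \eqref{euler}, $R\le\alpha/(\beta\delta)$. Lemma \ref{heat} therefore applies with constants independent of $\eps$.

\emph{Step 3: uniqueness.} Take two equilibria for the same small $\eps$, and let $d=\|R_1-R_2\|_\infty$. We have $j(t)\le K^2\eps^{-1}e^{-t/(K\eps)}$ and $w'=\int jq_t\,dt$. So Lemma \ref{heat} gives $e^z|w_1'-w_2'|\le C\sqrt\eps\,d\,c$. By \eqref{euler},
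\[
X_1-X_2=-\cG\big(e^z(w_1'-w_2')\big),\qquad (R_1-R_2)X_1'=e^z(w_1'-w_2')-R_2(X_1'-X_2').
\]
The first identity gives $|X_1'-X_2'|\le C\sqrt\eps\,d\,c$. The second, with Steps 1 and 2, then gives $d\le C\sqrt\eps\,d$. For small $\eps$ we get $d=0$, and so $X_1=X_2$. Existence is Proposition \ref{exist}.

\emph{Step 4: the rate.} The second bound in Lemma \ref{heat} gives $|M|\le C\eps c$. By \eqref{Meq},
\[
X-X_0=\cG\big((\alpha-\alpha_\eps)c'-M\big)+(\cG M)'.
\]
Hence $|X-X_0|+|X'-X_0'|\le C\eps c$. If $x=X(z)=X_0(z')$, then $|z-z'|\le C\eps$, because $X_0'/X_0$ is bounded below. The estimate now follows from \eqref{pol} and $|X_0''|+c'\le Cc$.\hfill$\square$

\end{document}
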